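# Provably Optimal and Robust Multitask Online Convex Optimization in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

When $N$ clients solve online convex problems in dimension $d$, learning separately costs regret of order $\sqrt{NdT}$. If their best models have rank $r$, a parameter count suggests $\sqrt{r(d+N)T}$ instead. To our knowledge, no polynomial-time algorithm was known to attain this rate on general convex sets. The case of one shared model and some dishonest clients was posed as an open problem by Christiano in 2016.

We give a deterministic polynomial-time algorithm that attains the rate for every $r$ and every set of honest clients at once, however many of the others are Byzantine. The rate is optimal up to a logarithmic factor. The algorithm thresholds each report around its sender's own center, in a metric that all clients learn together. We also show, under a planted biclique conjecture, that efficient algorithms cannot polynomially reduce the dependence on $d$ or $N$, even where inefficient ones can.

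## 1 Introduction

We consider $N$ clients who share a convex decision set $\mathcal X\subset\mathbb R^d$. In round $t$, client $i_t$ arrives, receives a model $x_t\in\mathcal X$, suffers a convex loss $f_t(x_t)$, and reports a subgradient. Arrivals and losses are adversarial, and some clients may lie. For a set $H$ of honest clients with comparators $u_i\in\mathcal X$, we want to control

$$
\mathrm{Reg}_H=\sum_{i\in H}\mathrm{Reg}_i(u_i),\qquad \mathrm{Reg}_i(u)=\sum_{t\le T:\,i_t=i}\big(f_t(x_t)-f_t(u)\big). \tag{1}
$$

Let $T_H$ be the number of rounds that belong to $H$. The *rank* of $(u_i)_{i\in H}$ is one plus the dimension of its affine hull. One shared model has rank $1$, $K$ clusters have rank at most $K$, and a shared $k$-dimensional linear representation has rank at most $k+1$.

Clients who ignore each other obtain $\tilde O(\sqrt{d|H|T_H})$. We want $\tilde O(\sqrt{r(d+N)T_H})$ against rank $r$, so that $d$ and $N$ add instead of multiplying. There are three obstacles: 1) low-rank families form a non-convex set, 2) the natural convex relaxation depends on a metric, which must suit gradients that have not yet been seen, and 3) malicious clients take part in determining that metric. We address all three with one thresholding rule.

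### 1.1 Related Work

**Robust collaborative learning.** Awerbuch and Kleinberg [3] studied bandits with dishonest users. Christiano [2] introduced the full-information model that we use. For a finite set $\mathcal E$ of experts, he guarantees every honest set regret $O(\sqrt{(\log|\mathcal E|+N)T})$, with a refinement that scales with $T_H$. We address the first two of his open questions.

- *Parallel experts.* The same users take part in $k$ expert problems, and his running time is exponential in $k$. An earlier algorithm [4] covers two experts per problem, with suboptimal regret.
- *Online convex optimization.* His method extends to this setting but becomes intractable.

**Personalization via thresholding.** The centering of our threshold test follows the work of Werner, He, Jordan, Jaggi and Karimireddy [1] on stochastic federated optimization.

*Similarities:* 1) Every client keeps its own model, and no partition of the clients is ever fixed. 2) Clients are compared through gradients averaged over time, not through loss values. 3) A vector is aggregated only if it falls in a ball around the client's own center.

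*Differences:* 1) Their ball is Euclidean, with a radius set by the noise level and the cluster separation. We have neither quantity, and our ball is a learned ellipsoid. 2) They average the gradients of similar clients, whereas our clients affect one another only through the ellipsoid. 3) We use rejected vectors to enlarge the ellipsoid, which bounds the number of rejections.

**Online multitask learning.** Matrix-norm regularization [5, 6, 7] gives efficient algorithms whose bounds depend on a fixed geometry. In the worst case these bounds are no better than learning separately (Section 2.1). Multitask mirror descent [8] helps when the comparators are close in norm, and [9] treats finite and kernel classes. When every loss depends on a single coordinate, the framework of Hazan, Kale and Shalev-Shwartz [10] yields the rate we seek. We extend that rate to all convex bodies and all gradient directions, and to Byzantine clients.

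**Representation learning.** General sample bounds for shared representations [11, 12] rely on non-convex risk minimization. Guarantees for efficient methods depend on the spectrum of the covariance [13], assume isotropic features [14, 15], or need order $d$ samples per task [16]. Recent work gives faster algorithms [17], sharp subspace rates [18], and Byzantine robustness [19] in statistical models. Our regret bounds assume no statistical model.

**Tools.** Counting high-leverage vectors by a determinant is standard [20, 21], and Christiano [22] used a log-determinant regularizer for online labeling problems. Our choice of model combines the conic form of Blackwell approachability [23] with a constraint correction in the spirit of [24]. The passage from rank $1$ to rank $r$ is the argument that bounds the factorization norm by the square root of the rank [25, 26]. Awasthi et al. [27] derived computational regret lower bounds from planted clique. The main new ingredient is the potential (2) below, together with its one-step analysis in Lemma 2.

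### 1.2 Our Contributions

- We design a thresholding subroutine (Algorithm 1) that rejects only $\tilde O(d)$ reports in total and bounds the accumulated reports of all clients jointly (Theorem 1).
- We obtain regret $\tilde O(\sqrt{r(d+N)T_H})$ in polynomial time, without knowing $r$, $H$ or $T$ (Theorem 2). We prove a matching lower bound (Theorem 3).
- For a shared comparator, we replace $N$ by the unknown number $b$ of clients outside $H$ (Theorem 4). This is also near-optimal. Theorems 2 and 4 answer Christiano's question on convex optimization.
- We derive a single-pass multitask learner for arbitrary, task-dependent feature distributions (Corollary 1).
- For parallel experts, we show that our bound is essentially the best of its form in polynomial time, assuming the bipartite planted clique conjecture (Theorem 5).

## 2 Existing Methods for Multitask Online Learning

The following examples motivate our design. They are not used in the proofs.

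### 2.1 Failure Modes of Existing Methods

**One global model.** Let $\mathcal X=[-1,1]$, and let two clients alternate, with losses $x/2$ and $-x/2$. If both receive the same model in each pair of rounds, their losses cancel. Each client's best fixed model has loss $-T/4$, so one client has regret at least $T/4$. No aggregation rule changes this.

**Euclidean clustering.** Let $\mathcal X=[-1,1]^d$ and fix $u\in\{\pm1\}^d$. Client $i$ has a sign $s_i$ and appears $n$ times. Its loss is $-s_iu_jx_j/2$ for a fresh uniformly random coordinate $j$.

The mean gradients of the two clusters are $1/\sqrt d$ apart. A client's average gradient has standard deviation about $1/(2\sqrt n)$. The separation condition of [1] therefore needs $n\gtrsim d$, and by then a client can learn alone.

**Trace-norm regularization.** Modify the last example so that half of all rounds use coordinate $1$. The comparator matrix has trace norm $\sqrt{Nd}$, and the gradients satisfy $\|\sum_tg_tg_t^\top\|\ge T/8$. The standard guarantee [7] is then of order $\sqrt{NdT}$. Reweighting coordinates repairs this particular example [28]. In general, however, the heavy directions need not be coordinates, and an adversary can keep changing them.

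**Exponential weights.** Running [2] on a net of $\mathcal X$ gives the right regret against a shared comparator. It stores a weight for every pair of a client and a net point, and the net has size exponential in $d$.

## 3 Proposed Method: Ellipsoid-Descent (Algorithm 2)

Each gradient is converted into an affine function that upper-bounds the regret of its round. Each client keeps a thresholded sum of these functions. The server keeps one matrix $Q$, which becomes small in directions where many clients have accumulated regret. A client's next model comes from applying $Q^{-1}$ to its own sum. This amplifies the part of its experience that other clients share.

**Notation.** Let $D=d+1$ and $\hat x=(1,x)\in\mathbb R^D$. The rank of $(u_i)$ is then the dimension of the span of the $\hat u_i$. We identify $z\in\mathbb R^D$ with the affine function $z(x)=\langle z,\hat x\rangle$, and set

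$$\mathcal Z=\{z:\ |z(x)|\le1\text{ for all }x\in\mathcal X\}.$$

The *width* of $g\in\mathbb R^d$ is $\max_{x,x'\in\mathcal X}\langle g,x-x'\rangle$. We write $a_+=\max(a,0)$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ hides polylogarithmic factors.

We assume the following.

- **Assumption 1** (Domain): $\mathcal X$ is compact and convex. It contains the unit Euclidean ball and lies in the centered ball of known radius $\kappa$. We have an oracle for linear optimization over $\mathcal X$.
- **Assumption 2** (Bounded Gradients): An honest client reports a subgradient $g_t$ of $f_t$ at $x_t$, of width at most $1$.

Assumption 2 holds whenever the Lipschitz constant times the diameter is at most $1$ in some norm. The radius $\kappa$ enters our bounds only through

$$\Lambda=\log\big(1+T(1+\kappa^2)\big)>1 .$$

### 3.1 Analysis of Thresholding Procedure

A *report* is a triple $(i,z,\gamma)$ consisting of a client, a function $z\in\mathcal Z$, and a scale $\gamma\in(0,1]$.

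---

**Algorithm 1: Ellipsoid-Thresholding**

**State:** for each client, a sum $S_i=0\in\mathbb R^D$ and a weight $n_i=1$; a matrix $M=M_0=I/(1+\kappa^2)$. At all times,

$$
Q=M-\sum_{i}\frac{S_iS_i^\top}{n_i}. \tag{2}
$$

**On a report $(i,z,\gamma)$:**

1. Let $c=\gamma S_i/n_i$ be the client's center. Call the report *near* if $(z-c)^\top Q^{-1}(z-c)\le 1/8$.
2. Set $n_i\leftarrow n_i+\gamma^2$.
3. If the report is near, **accept** it: $S_i\leftarrow S_i+\gamma z$ and $M\leftarrow M+(\gamma^2/n_i)\,zz^\top$.
4. Otherwise **reject** it: $M\leftarrow M+zz^\top$.

---

Let $\xi_t=1/(32t^2)$. We will arrange that the $t$-th report satisfies, before it is processed,

$$
\big\langle Q^{-1}S_i/n_i,\ z\big\rangle\le\xi_t . \tag{3}
$$

**Theorem 1.** *Suppose that Algorithm 1 receives at most $T$ reports, all satisfying (3). Then $Q$ stays positive definite, and at most $35D\Lambda$ reports are rejected. Moreover, for every $H\subseteq[N]$ and every family $(u_i)_{i\in H}$ in $\mathcal X$ of rank $r$,*

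$$
\sum_{i\in H}\frac{S_i(u_i)^2}{n_i}\le36\,r(D+N)\Lambda .
$$

*Proof.* See A.1.

**Why thresholding helps.** Under (3), accepting a near report essentially cannot decrease $\det Q$. Accepting a far report could make $Q$ singular, whereas rejecting it multiplies $\det Q$ by at least $33/32$. Since $Q\preceq M$, the determinant has room for only $O(D\Lambda)$ such increases.

Measured on any comparator, rejections therefore add $O(D\Lambda)$ to $M$. Acceptances add at most $\Lambda$ per client. These are the two terms of $D+N$.

### 3.2 Analysis of Ellipsoid-Descent

We must choose $x_t$ so that (3) holds whatever gradient comes back.

**Lemma 1.** *Given $y\in\mathbb R^D$ and $\xi>0$, we can compute $x\in\mathcal X$ and an affine function $v$ with the following property. For every $g$ of width at most $1$, the function*

$$
z(u)=\tfrac12\big(\langle g,x-u\rangle+v(u)\big) \tag{4}
$$

*satisfies*

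$$
z\in\mathcal Z,\qquad \langle g,x-u\rangle\le2z(u)\ \text{ for all }u\in\mathcal X,\qquad \langle y,z\rangle\le\xi .
$$

*The number of arithmetic operations and oracle calls is polynomial in $d$ and $\log(2+\kappa\|y\|/\xi)$.*

*Proof.* See A.2, which also gives a closed form when $\mathcal X=-\mathcal X$.

---

**Algorithm 2: Ellipsoid-Descent**

Initialize Algorithm 1. In round $t$, with $i=i_t$:

1. Apply Lemma 1 to $y=Q^{-1}S_i/n_i$ and $\xi_t$, obtaining $x_t$ and $v_t$. Send $x_t$ to client $i$.
2. Receive $g_t$ and compute its width $\gamma_t$. If $\gamma_t\notin(0,1]$, end the round.
3. Form $z_t$ by (4) from $x_t$, $v_t$ and $g=g_t/\gamma_t$.
4. Pass $(i,z_t,\gamma_t)$ to Algorithm 1.

---

For an honest client let $V_i=\sum_{t:i_t=i}\gamma_t^2$, and let $V_H=\sum_{i\in H}V_i\le T_H$.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 uses $\mathrm{poly}(d,\Lambda)$ operations and oracle calls per round. For every $T$, every set $H$ of honest clients, and every family $(u_i)_{i\in H}$ in $\mathcal X$ of rank $r$,*

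$$
\sum_{i\in H}\frac{\mathrm{Reg}_i(u_i)_+^2}{1+V_i}\le358\,r(D+N)\Lambda . \tag{5}
$$

*Consequently,*

$$
\mathrm{Reg}_H\le19\sqrt{r(D+N)\Lambda\,(|H|+V_H)}\qquad\text{and}\qquad \mathrm{Reg}_H\le27\sqrt{r(D+N)\Lambda\,T_H}. \tag{6}
$$

*Proof.* See A.3.

Inequality (5) says more than (6). It does not let one client's gain offset another's loss, so it also limits how many individual clients can have large regret.

#### 3.2.1 Robustness

**Threat model.** Clients outside $H$ may see the whole state, collude, choose when to arrive, and report any vectors. They cannot report under another client's identity.

Theorem 2 holds for every sequence of reports, so it covers all such behavior and needs no honest majority. The number of rounds taken by malicious clients enters only through the logarithm $\Lambda$. Since the algorithm is deterministic, the clients can also run it without a server, from the public bulletin board of [2].

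#### 3.2.2 Near-Optimality

**Theorem 3.** *Let $\mathcal X=[-1,1]^d$, and fix any algorithm, possibly randomized and inefficient.*

*(a) If $2\le r\le\min(N,d+1)$ and $T\ge r(d+N)$, there are linear losses of width at most $1$ and comparators of rank at most $r$ such that*
$$\mathbb E\,\mathrm{Reg}_{[N]}\ge\tfrac17\sqrt{r(d+N)T}.$$

*(b) If $0\le b\le N$ and $T\ge d+b$, there are such losses, a set $H$ with $N-|H|\le b$, and a shared comparator such that*
$$\mathbb E\,\mathrm{Reg}_H\ge\tfrac1{12}\sqrt{(d+b)T}.$$

*Proof.* See A.4.

By (a), Theorem 2 is minimax optimal within a factor $O(\sqrt{\log(dT)})$, even when all clients are honest. We match (b) in Section 3.3.

#### 3.2.3 Ellipsoid-Descent on the Examples in Section 2.1

In the first example, both clients have regret $\tilde O(\sqrt T)$. In the second and third, the comparators have rank $2$, so the regret per round is $\tilde O(\sqrt{(1+d/N)/n})$. When $N\ge d$, this is already small after polylogarithmically many rounds per client.

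### 3.3 Improving the Dependence on $N$ with Pooling

If almost all clients share one comparator, they should do about as well as a single learner with all their data. To achieve this, we track the sum of everyone's reports in a second copy of Algorithm 1. The honest sum is the total minus the outsiders' sum, and the first copy controls the latter. We also group visits into stages, so that no client is much more active than the rest within a stage.

---

**Algorithm 3: Pooled-Descent**

A client's visits numbered $2^j,\dots,2^{j+1}-1$ belong to stage $j\ge0$. Each stage has two copies of the state of Algorithm 1. The *individual* copy is $(S_i,n_i,Q)$. The *pooled* copy $(S_*,n_*,Q_*)$ treats everyone as one client $*$.

In round $t$, with $i=i_t$, use the two copies of the stage of this visit:

1. Apply Lemma 1 to $y=Q^{-1}S_i/(n_i+1)+Q_*^{-1}S_*/(n_*+1)$ and $\xi_t$. Send $x_t$ to client $i$.
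2. Receive $g_t$, and replace it by $0$ if its width exceeds $1$. Form $z_t$ by (4) with $g=g_t$.
3. Pass $z_t$ to both copies with $\gamma=1$. Accept it in both if it is near in both. Otherwise reject it in both.

---

**Theorem 4.** *Under Assumptions 1 and 2, Algorithm 3 uses $\mathrm{poly}(d,\Lambda)$ operations and oracle calls per round. For every honest set $H$ with $T_H\ge1$, with $b=N-|H|$, and for every $u\in\mathcal X$,*

$$
\sum_{i\in H}\mathrm{Reg}_i(u)\le112\sqrt{(D+b)\,\Lambda\,T_H\log_2(2T_H)} .
$$

*Proof.* See A.5.

In particular, up to $d$ Byzantine clients change the worst-case rate by only logarithmic factors.

## 4 Applications

### 4.1 Distribution-Free Representation Learning

Task $i$ has an arbitrary distribution over pairs $(a,\omega)$ of a feature vector with $\|a\|\le1$ and a label. The loss $\ell(\cdot,\omega)$ is convex and $\frac12$-Lipschitz on $[-1,1]$. Let $R_i$ denote the risk on task $i$.

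Let $\mathcal X$ be the set of $u$ such that $\|u\|\le\kappa$ and $|\langle u,a\rangle|\le1$ on the support of every task. The learner knows $\kappa\ge1$ but has no oracle for $\mathcal X$. Let $R_r^*$ be the least average risk of linear predictors $u_1,\dots,u_N\in\mathcal X$ of rank at most $r$.

**Corollary 1.** *Given $n\ge1$ independent samples per task, one pass with $O(d^2)$ operations per sample produces predictors $h_1,\dots,h_N$ such that, for every $r$,*

$$
\frac1N\sum_i\mathbb E R_i(h_i)-R_r^*\lesssim\sqrt{\epsilon_r},\qquad\text{where }\ \epsilon_r=\frac{r(d+N)\log(2\kappa nN)}{nN}.
$$

*If also $(\ell')^2\le\ell$, the left side is $\lesssim\sqrt{R_r^*\epsilon_r}+\epsilon_r$.*

*Proof.* See A.6.

The second condition holds for the square loss $(p-\omega)^2/8$ with $|\omega|\le1$. Noiseless multitask regression thus reaches average risk $\epsilon$ from $\tilde O(r(d+N)/\epsilon)$ samples in total. No isotropy, common covariance, incoherence or task diversity is needed.

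Each $h_i$ is an average of clipped linear functions, so we do not recover the subspace. For well-specified noisy models with regular designs, faster rates are known [14].

### 4.2 Parallel Experts

Suppose there are $k$ services with $m$ experts each. In each round, a client uses one service and then sees the losses, in $[0,1]$, of that service's experts. A comparator picks one expert per service.

Here $\mathcal X$ is a product of $k$ simplices. After an affine change of coordinates, Assumptions 1 and 2 hold with $d=k(m-1)$ and $\kappa=\mathrm{poly}(k,m)$. Theorem 4 gives regret $\tilde O(\sqrt{(km+b)T_H})$ in polynomial time.

The exponential-time algorithm of [2] has $k\log m$ in place of $km$. When clients are equally active, its main term also has $|H|\log N$ in place of $b$. We show that both improvements are out of reach for efficient algorithms, under a conjecture of Brennan and Bresler [29].

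- **Assumption 3** (Bipartite Planted Clique): Let $N$ and $L$ be polynomially related, $h=o(\sqrt N)$ and $k=o(\sqrt L)$. Consider a uniformly random $N\times L$ binary matrix, and the same matrix with a uniformly random $h\times k$ submatrix set to ones. No randomized polynomial-time test distinguishes the two distributions with error probability tending to $0$.

**Theorem 5.** *Fix $\varepsilon\in(0,1)$, and let $C$ be either*

$$
\text{(a) }\ km^{1-\varepsilon}+N\qquad\text{or}\qquad\text{(b) }\ km+|H|+N^{1-\varepsilon}.
$$

*Under Assumption 3, no randomized algorithm for parallel experts with running time $\mathrm{poly}(N,k,m,T)$ guarantees $\mathbb E\,\mathrm{Reg}_H\le\tilde O(\sqrt{C\,T_H})$ for every fixed sequence, every set $H$, and every shared comparator.*

*Proof.* See A.7.

## 5 Conclusion

Thresholding around each client's own center, in a jointly learned metric, gives minimax regret for low-rank multitask online convex optimization up to a logarithmic factor. It runs in polynomial time and tolerates any number of Byzantine clients.

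The results have limits. Our rates are optimal in the worst case over convex bodies, and particular bodies such as the Euclidean ball allow better ones. We assume bounded gradients, whereas the inefficient method of [2] needs only bounded losses. Theorem 5 is conditional, and it concerns guarantees that scale with $T_H$ and not with $T$. Fast rates under label noise and bandit feedback are natural next questions.

## A Proofs

### A.1 Proof of Theorem 1

**Notation.**

- For a report $(i,z,\gamma)$, unprimed quantities are taken before the update and primed ones after it.
- We set $\lambda=n_i/(n_i+\gamma^2)\in[\frac12,1)$ and
$$a=c^\top Q^{-1}c,\qquad s=z^\top Q^{-1}z,\qquad p=c^\top Q^{-1}z .$$
- When $Q\succ0$, we have $p^2\le as$ and $a+s\ge2|p|$. A near report has $a+s-2p\le\frac18$, and hence
$$s\le\tfrac18+2p,\qquad p\ge-\tfrac1{32}. \tag{7}$$
- Let $\varphi(q)=(1-q)^2+q^2$. It decreases on $(-\infty,\frac12]$, and $\varphi(0)=1$. With $w=2q-1$ we have $|\varphi'/\varphi|=4|w|/(1+w^2)\le2$, so $\log\varphi$ is $2$-Lipschitz.
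- $J$ is the number of rejected reports.

*Proof of Theorem 1.* We use Lemmas 2 and 3, proved below. Initially $Q=M_0\succ0$. Suppose that $Q\succ0$ before the $t$-th report.

If the report is near, (3) gives $p\le\xi_t\le\frac1{32}$, and so $s\le\frac12$ by (7). Lemma 2(a) gives $Q'\succ0$. Since $\lambda p\le\xi_t$, it also gives

$$\log\det Q'-\log\det Q\ge\log\varphi(\xi_t)\ge-2\xi_t.$$

If the report is not near, Lemma 2(b) gives $Q'\succ0$, and $\log\det Q$ grows by at least $\log\frac{33}{32}\ge\frac1{33}$.

By induction $Q\succ0$ throughout. At the end,

$$
\frac J{33}-0.11\overset{(i)}\le\log\frac{\det Q}{\det M_0}\overset{(ii)}\le\log\frac{\det M}{\det M_0}\overset{(iii)}\le D\Lambda . \tag{8}
$$

The steps hold for the following reasons.

- (i) Sum the one-step bounds and use $2\sum_t\xi_t\le\pi^2/96<0.11$.
- (ii) $0\prec Q\preceq M$.
- (iii) Lemma 3.

Since $D\Lambda\ge2$, we obtain $J\le35D\Lambda$.

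For a single $u\in\mathcal X$, positivity of $Q$ and Lemma 3 give

$$
\sum_i\frac{S_i(u)^2}{n_i}\le\hat u^\top M\hat u\le1+J+N\Lambda\le36(D+N)\Lambda . \tag{9}
$$

To pass to rank $r$, we use the Kiefer–Wolfowitz theorem [25]. It states that if finitely many vectors $\hat u_i$ span an $r$-dimensional space, then there is a probability vector $\pi$ such that $\Sigma=\sum_j\pi_j\hat u_j\hat u_j^\top$ is invertible on that space and $\hat u_i^\top\Sigma^{-1}\hat u_i\le r$ for every $i$. Equivalently, $\hat u_i\hat u_i^\top\preceq r\Sigma$. Therefore

$$
\sum_{i\in H}\frac{S_i(u_i)^2}{n_i}\le r\sum_{i\in H}\frac{S_i^\top\Sigma S_i}{n_i}=r\sum_{j\in H}\pi_j\sum_{i\in H}\frac{S_i(u_j)^2}{n_i}.
$$

Applying (9) to each $u_j$ completes the proof. ∎

**Lemma 2 (Effect of One Report).** *Suppose $Q\succ0$.*

*(a) If the report is accepted and $s\le\frac12$, then $Q'\succ0$ and $\det Q'\ge\varphi(\lambda p)\det Q$.*

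*(b) If the report is rejected, then $Q'\succeq Q$. If moreover it is not near, then $\det Q'\ge\frac{33}{32}\det Q$.*

*Proof.* Write $S=S_i$, $n=n_i$ and $n'=n+\gamma^2$. Then

$$\Big(\frac1n-\frac1{n'}\Big)SS^\top=\lambda cc^\top,\qquad \frac{\gamma S}{n'}=\lambda c .$$

(a) By (2),

$$
Q'=Q+\frac{\gamma^2}{n'}zz^\top+\frac{SS^\top}n-\frac{(S+\gamma z)(S+\gamma z)^\top}{n'}=Q+\lambda\big(cc^\top-cz^\top-zc^\top\big).
$$

This equals $Q-\lambda zz^\top+\lambda(z-c)(z-c)^\top$. Since $zz^\top\preceq sQ$, we get $Q'\succeq Q/2\succ0$. By the matrix determinant lemma,

$$
\frac{\det Q'}{\det Q}=\det\left(I_2+\lambda\begin{pmatrix}1&-1\\-1&0\end{pmatrix}\begin{pmatrix}a&p\\p&s\end{pmatrix}\right)=(1-\lambda p)^2+\lambda a(1-\lambda s).
$$

As $\lambda s\le\frac12$, the last term is at least $\lambda^2as\ge(\lambda p)^2$.

(b) Here $Q'=Q+zz^\top+\lambda cc^\top\succeq Q$. Using $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$,

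$$
\frac{\det Q'}{\det Q}\ge1+s+\lambda a\ge1+\frac{a+s}2\ge1+\frac{a+s-2p}4 .
$$

If the report is not near, the right side exceeds $1+\frac1{32}$. ∎

**Lemma 3 (Size of $M$).** *Suppose at most $T$ reports from $N'$ distinct clients are processed, and any $J$ of them are rejected. Then*

$$\log\frac{\det M}{\det M_0}\le D\Lambda\qquad\text{and}\qquad \hat u^\top M\hat u\le1+J+N'\Lambda\quad\text{for all }u\in\mathcal X.$$

*Proof.* Since $\mathcal X$ contains the unit ball, every $z=(z_0,\bar z)\in\mathcal Z$ has $|z_0|+\|\bar z\|\le1$, and so $\|z\|\le1$. Each report adds $zz^\top$ to $M$ with coefficient at most $1$. Thus $M\preceq M_0+TI=e^\Lambda M_0$, which proves the first claim.

For the second, $\hat u^\top M_0\hat u\le1$, and each rejection adds $z(u)^2\le1$. An acceptance for client $i$ adds at most $\gamma^2/n_i'\le\log(n_i'/n_i)$. For each client, these terms sum to at most $\log(1+T)\le\Lambda$. ∎

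### A.2 Proof of Lemma 1

It suffices to find $x,x'\in\mathcal X$, numbers $\alpha,\beta\ge0$, and an affine $v$ such that

$$
y=\alpha\hat x-\beta\hat x',\qquad 0\le v\le1\text{ on }\mathcal X,\qquad\langle v,y\rangle\le-\beta+2\xi . \tag{10}
$$

Indeed, let $e(u)=\langle g,x-u\rangle$. Then $|e|\le1$ on $\mathcal X$ and $e(x)=0$. Hence $z=(e+v)/2$ lies in $\mathcal Z$, and $e\le2z$ on $\mathcal X$. Also $\langle e,y\rangle=-\beta e(x')\le\beta$, so $\langle z,y\rangle\le\xi$.

**Duality.** For $P\subseteq\mathcal X$, let $\mathcal V_P=\{v:0\le v\le1\text{ on }P\}$. Suppose $P$ is finite and contains the points $\pm e_1,\dots,\pm e_d$. Then $\mathcal V_P$ lies in the centered ball of radius $\sqrt D$. It contains $\mathcal V_{\mathcal X}$, which contains the ball of radius $1/(2\sqrt{1+\kappa^2})$ around $(\frac12,0)$. By linear programming duality,

$$
\max_{v\in\mathcal V_P}-\langle v,y\rangle=\min\Big\{\sum_{w\in P}\beta_w:\ y=\sum_{w\in P}(\alpha_w-\beta_w)\hat w,\ \ \alpha_w,\beta_w\ge0\Big\}. \tag{11}
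$$

**Computation.** We use the guarantee of the ellipsoid method [30, Theorem 2.4]. Suppose a convex body in $\mathbb R^D$ lies in a known ball of radius $R$ and contains a ball of radius $\rho$, and a linear objective is bounded by $B$ on it. After $O(D^2\log(2+BR/(\rho\xi)))$ separation queries, with $\xi\le B$, the method returns a queried feasible point that is $\xi$-optimal. We take $B=\sqrt D\|y\|+\xi$.

Run the method on $\mathcal V_{\mathcal X}$ with objective $-\langle v,y\rangle$. To answer a query $v$, maximize and minimize $v$ over $\mathcal X$. This either confirms feasibility or yields a point of $\mathcal X$ whose constraint is violated. Let $P$ consist of these points and $\pm e_1,\dots,\pm e_d$.

As in [31], every answer given is also a valid answer for $\mathcal V_P$. So the output $v\in\mathcal V_{\mathcal X}$ is $\xi$-optimal over $\mathcal V_P$ as well.

Now solve the explicit linear program on the right of (11) to additive accuracy $\xi$. Put $\alpha=\sum\alpha_w$ and $\beta=\sum\beta_w$. Let $x$ and $x'$ be the corresponding weighted averages of $P$, choosing an arbitrary point of $\mathcal X$ if the total weight is zero. Then (10) holds. ∎

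**Symmetric sets.** Suppose $\mathcal X$ is the unit ball of a norm $\|\cdot\|_{\mathcal X}$. Write $y=(y_0,\bar y)$ and $\nu=\|\bar y\|_{\mathcal X}$, and take $x=\bar y/\max(y_0,\nu)$, with $0/0=0$. Then (10) holds with $\xi=0$, as follows.

- If $y_0\ge\nu$, take $\alpha=y_0$, $\beta=0$ and $v=0$.
- If $|y_0|<\nu$, take $\alpha=\frac{\nu+y_0}2$, $\beta=\frac{\nu-y_0}2$, $x'=-x$ and $v(u)=\frac{1-\langle\theta,u\rangle}2$. Here $\theta$ is a subgradient of the norm at $\bar y$.
- Otherwise, take $\alpha=0$, $\beta=-y_0$, $x'=\bar y/y_0$ and $v=1$.

### A.3 Proof of Theorem 2

By Lemma 1, every report passed to Algorithm 1 lies in $\mathcal Z$ and satisfies (3), whether or not its sender is honest. Rounds without a report only make the tolerance smaller than required. So Theorem 1 applies.

Fix $i\in H$, and let $J_i$ count its rejected reports. Its final weight is $n_i=1+V_i$. In each of its rounds, convexity gives

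$$f_t(x_t)-f_t(u_i)\le\langle g_t,x_t-u_i\rangle .$$

The right side is always at most $\gamma_t$, and in accepted rounds it is at most $2\gamma_tz_t(u_i)$. Applying Cauchy–Schwarz to the rejected rounds gives

$$
\mathrm{Reg}_i(u_i)\le2S_i(u_i)+\sqrt{J_iV_i}.
$$

Therefore

$$
\sum_{i\in H}\frac{\mathrm{Reg}_i(u_i)_+^2}{1+V_i}\le8\sum_{i\in H}\frac{S_i(u_i)^2}{n_i}+2J\le288\,r(D+N)\Lambda+70D\Lambda ,
$$

which proves (5). The first bound in (6) follows by Cauchy–Schwarz. For the second, first remove from $H$ the clients that never appear, so that $|H|+V_H\le2T_H$.

For the running time, $Q$ changes by a matrix of rank at most two, so $Q^{-1}$ can be updated in $O(d^2)$ operations. By (8), $\det Q\ge e^{-0.11}\det M_0$, and we also have $Q\preceq e^\Lambda M_0$. Hence the least eigenvalue of $Q$ is at least $e^{-O(D\Lambda)}$. Since $\|S_i\|\le T$, we get $\|y\|\le e^{O(D\Lambda)}$, and Lemma 1 runs in time $\mathrm{poly}(d,\Lambda)$. ∎

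### A.4 Proof of Theorem 3

On a fixed sequence of linear losses, replacing each $x_t$ by its expectation gives a deterministic algorithm with the same expected regrets. It therefore suffices to treat deterministic algorithms, and we may choose $H$ and the comparators after drawing the sequence.

For an integer $B\le T$, form $B$ blocks of $n=\lfloor T/B\rfloor\ge T/(2B)$ rounds, and give any remaining rounds zero loss. Assign each block a distinct pair of a client and a coordinate $j$. Within the block, use $f_t(x)=\sigma_tx_j/2$ with independent uniform signs $\sigma_t$.

The algorithm's expected loss is zero in every round. By Khintchine's inequality, the sum $\Gamma$ of a block's signs has $\mathbb E|\Gamma|\ge\sqrt{n/2}$. If the comparators can take either value $\pm1$ independently on every block, the expected regret is at least

$$
\frac B2\sqrt{n/2}\ge\frac{\sqrt{BT}}4. \tag{12}
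$$

(a) We may use $r$ clients and all coordinates, so that $B=rd$, with the remaining clients copying one of these comparators. We may instead use all clients and the first $r-1$ coordinates, so that $B=(r-1)N$, with the other coordinates of the comparators set to zero. Both choices have rank at most $r$. The larger $B$ is at least $r(d+N)/3$, and (12) gives the claim.

(b) One client and all $d$ coordinates give $\sqrt{dT}/4$, with $H=[N]$.

If $b\ge1$, we may instead use $b$ clients and coordinate $1$. For each of them, $\mathrm{Reg}_i(e_1)$ and $\mathrm{Reg}_i(-e_1)$ have mean zero and differ by $|\Gamma|$. Hence

$$
\mathbb E\,\mathrm{Reg}_i(e_1)_++\mathbb E\,\mathrm{Reg}_i(-e_1)_+\ge\tfrac12\mathbb E|\Gamma| .
$$

So for one choice of $u\in\{\pm e_1\}$, we have $\sum_i\mathbb E\,\mathrm{Reg}_i(u)_+\ge\sqrt{bT}/8$. Let $H$ omit the at most $b$ clients whose regret against $u$ is negative.

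The larger of the two bounds is at least $\sqrt{(d+b)T}/12$. ∎

### A.5 Proof of Theorem 4

**Notation.** Fix a stage $j$. Let $h_j$ clients of $H$ and $b_j\le b$ other clients reach it, and put $W_j=h_j2^{j+1}$. Let $J$ count the rejections in this stage. Starred quantities refer to the pooled copy.

**Counting rejections.** Since $\gamma=1$, we have $\lambda c=S_i/(n_i+1)$. Put $q=\lambda p$ and $q_*=\lambda_*p_*$. Then Lemma 1 gives $q+q_*\le\xi_t$.

Consider an accepted round, in which the report is near in both copies. By (7), $q,q_*\ge-\frac1{32}$. Hence $q,q_*\le\frac1{16}$, and so $p,p_*\le\frac18$. By (7) again, $s,s_*\le\frac38$. Lemma 2(a) now applies to both copies. They remain positive definite, and $\det Q\cdot\det Q_*$ is multiplied by at least

$$
\varphi(q)\varphi(q_*)\overset{(i)}\ge\varphi(q)\varphi(\xi_t-q)\overset{(ii)}\ge e^{-2\xi_t}\varphi(q)\varphi(-q)\overset{(iii)}\ge e^{-2\xi_t}.
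$$

- (i) $q_*\le\xi_t-q\le\frac1{16}$, and $\varphi$ decreases in this range.
- (ii) $\log\varphi$ is $2$-Lipschitz.
- (iii) $\varphi(q)\varphi(-q)=1+4q^4$.

In a rejected round, Lemma 2(b) shows that neither determinant decreases and that at least one is multiplied by $\frac{33}{32}$ or more. As in (8), we get $J/33-0.11\le2D\Lambda$, so $J\le68D\Lambda$. These determinant bounds also give least eigenvalues at least $e^{-O(D\Lambda)}$, and the running time follows as in A.3.

Positivity of both matrices and Lemma 3 now give

$$
\sum_i\frac{S_i(u)^2}{n_i}\le69(D+h_j+b_j)\Lambda,\qquad\frac{S_*(u)^2}{n_*}\le69D\Lambda . \tag{13}
$$

**Regret in one stage.** We have $n_i\le2^{j+1}$ and $n_*\le(h_j+b_j)2^{j+1}$. Also $S_*=\sum_iS_i$, because both copies accept the same reports.

If $h_j\le b_j$, then (13) and Cauchy–Schwarz give

$$\sum_{i\in H}S_i(u)\le\sqrt{69\,W_j(D+2b)\Lambda}.$$

If $h_j>b_j$, then

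$$
\begin{aligned}
\sum_{i\in H}S_i(u)&=S_*(u)-\sum_{i\notin H}S_i(u)\\
&\le\sqrt{138\,W_jD\Lambda}+\sqrt{69\,b_j2^{j+1}(D+2h_j)\Lambda}\\
&\le\sqrt{138\,W_jD\Lambda}+\sqrt{69\,W_j(D+2b)\Lambda},
\end{aligned}
$$

where the last line uses $b_j(D+2h_j)\le h_j(D+2b)$. In both cases the sum is at most $2\sqrt{138\,W_j(D+b)\Lambda}$.

The accepted rounds of $H$ contribute at most twice this amount to the regret. Its rejected rounds contribute at most $\min(J,W_j)\le\sqrt{68\,W_jD\Lambda}$. The regret of $H$ in stage $j$ is therefore at most $56\sqrt{W_j(D+b)\Lambda}$.

**Summing over stages.** A client with $T_i$ visits reaches stage $j$ only if $2^j\le T_i$. Thus $\sum_jW_j\le4T_H$, and at most $\log_2(2T_H)$ of the $W_j$ are nonzero. Cauchy–Schwarz completes the proof. ∎

### A.6 Proof of Corollary 1

The set $\mathcal X$ contains the unit ball and lies in the ball of radius $\kappa$. This is all that Theorem 1 needs from it. Process the $T=nN$ samples in round-robin order, and replace the oracle steps of Algorithm 2 as follows.

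Given $y=(y_0,\bar y)$ and the feature $a_t$, apply the closed form of A.2 to the interval $[-1,1]$ and the vector $y'=(y_0,\langle\bar y,a_t\rangle)$. This gives an affine function $v'$ on the interval and the prediction

$$
\pi_t(a_t),\qquad\text{where }\ \pi_t(a)=\frac{\langle\bar y,a\rangle}{\max(y_0,|\langle\bar y,a\rangle|)} .
$$

Let $g_t$ be a subgradient of the loss at this prediction with $|g_t|\le\frac12$, and let $\gamma_t=2|g_t|$. If $\gamma_t>0$, form $z'$ on the interval by (4) with $g=g_t/\gamma_t$, and report $z_t(u)=z'(\langle u,a_t\rangle)$.

Then $z_t\in\mathcal Z$ and $\langle y,z_t\rangle=\langle y',z'\rangle\le0$. The regret of the round against any $u\in\mathcal X$ is at most $\min(\gamma_t,2\gamma_tz_t(u))$. These are the only facts used in A.3, so (6) holds. Each round takes $O(d^2)$ operations.

Let $h_i$ be the average of the functions $\pi_t$ over the rounds of task $i$, and let $\bar L$ be the expected total online loss. Each $\pi_t$ depends only on earlier samples. By convexity, $n\sum_i\mathbb ER_i(h_i)\le\bar L$.

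Put $C=r(D+N)\Lambda\lesssim T\epsilon_r$. The second bound in (6) gives $\bar L-TR_r^*\le27\sqrt{CT}$, which is the first claim.

If $(\ell')^2\le\ell$, then $\gamma_t^2$ is at most four times the loss in round $t$. The first bound in (6), Jensen's inequality and $N\le C$ give

$$\bar L-TR_r^*\le19C+38\sqrt{C\bar L}.$$

Solving for $\bar L$ yields $\bar L-TR_r^*\lesssim C+\sqrt{CTR_r^*}$. ∎

### A.7 Proof of Theorem 5

**Parameters.** Let $\delta=\varepsilon/4$ and $m\to\infty$. Put $k=\lceil m^{1-\delta}\rceil$ and $L=km$.

- In case (a), put $h=\lceil m^{1-3\delta}\rceil$ and $N=\lceil m^{2-5\delta}\rceil$. Then $hk\ge m^{2-4\delta}$ and $C=O(m^{2-5\delta})$.
- In case (b), put $h=\lceil m^{1+\delta}\rceil$ and $N=\lceil m^{2+3\delta}\rceil$. Then $hk\ge m^2$, and $C=O(m^{2-\delta})$ when $|H|=h$.

In both cases $h=o(\sqrt N)$ and $k=o(\sqrt L)$. An algorithm with the stated guarantee would have expected regret $o(hk)$ whenever $|H|=h$ and $T_H=hk$.

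**The test.** Given an $N\times L$ binary matrix $A$, regard its rows as clients. Split its columns into $k$ services of $m$ experts. Each client uses each service once, in a fixed order, and expert $e$ has loss $1-A_{ie}$ for client $i$.

Run the algorithm $m$ times independently on this sequence. Declare "planted" if, in some run, some client has total loss at most $0.45k$.

**Null case.** Each round uses fresh entries, so the algorithm's loss lies in $[0,1]$ and has conditional mean $\frac12$. By the Azuma–Hoeffding inequality and a union bound, the test errs with probability at most $mNe^{-k/200}\to0$.

**Planted case.** Let $H$ be the set of planted rows. Call a service *missed* if it contains no planted column. A given service is missed with probability

$$\prod_{l<k}\Big(1-\frac m{L-l}\Big)\le\Big(1-\frac1k\Big)^k\le\frac1e.$$

Two given services are both missed with probability $\prod_{l<k}(1-\frac{2m}{L-l})$, which is at most the square of the product above. So the number of missed services has mean at most $k/e$ and variance at most $k$. By Chebyshev's inequality, it is at most $0.4k$ with probability $1-o(1)$.

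Fix such a matrix. A comparator that picks a planted column wherever there is one has total loss at most $0.4hk$ on $H$. For large $m$, the algorithm's expected loss on $H$ is therefore at most $0.41hk$.

By Markov's inequality, in each run this loss is at most $0.45hk$ with probability at least $4/45$. In that event some client of $H$ triggers the test. The probability that all $m$ runs fail tends to $0$.

The test runs in polynomial time and both of its error probabilities vanish, contradicting Assumption 3. ∎
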